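# Exactly How Far Is Federated Learning from Centralized Learning? Sharp PAC-Bayesian Gap Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) trains a model without pooling its data, and it is natural to ask what this costs in generalization. Chen et al. (2026) measure the cost by the gap between the PAC-Bayesian bounds of federated and centralized SGD at stationarity. Their estimate requires commuting matrices, a first-order treatment of heterogeneity and a postulated scaling exponent. We remove all three and determine the exact range of the gap. Suppose that both methods use equally many samples per step and that the gradient noise covariance is proportional to the Hessian. For FedAvg with $n$ clients, $d$ parameters, curvature at most $L$ and local training time $\tau$, the difference of the two KL terms vanishes if and only if all client Hessians agree. For small noise, its largest value is
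$$\frac d2\log\Big(1+\frac{n-1}{n}\tanh\frac{L\tau}{2}\Big).$$
We give an asymptotically optimal correction for general noise, and the optimal covariance comparison on every connected, symmetric, positive semidefinite gossip network. For non-quadratic strongly convex losses, $\tanh(L\tau/2)$ must be replaced by $L\tau/2$ in that comparison. In linear regression, we show that the gap survives the best choice of prior, and we determine how much extra data makes up for the loss in true excess risk.

## 1 INTRODUCTION

Most learning theory assumes that one machine holds the whole training set. Sensitive data, however, often cannot leave its owner. Federated Learning (FL) addresses this by alternating local training with model averaging (McMahan et al., 2017).

The resulting models are often less accurate than centrally trained ones, especially on heterogeneous data (Zhao et al., 2018). Chen et al. (2026) study this effect through the difference between the PAC-Bayesian bounds of the two stationary distributions. Their Theorems 4 and 5 express and bound this gap, and they conclude that only additional data can close it. The expression contains an assumed exponent $\gamma>1$ and heterogeneity terms of undetermined sign. It therefore fixes neither the size of the gap nor the part caused by federation itself.

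This paper answers the following question: ***Under equal resources, exactly when does the PAC-Bayesian gap exist, and exactly how large can it be?*** We keep the same definition of the gap and analyze the stationary distribution of the federated dynamics itself. The mechanism is simple. A local step contracts the model and injects noise, whereas averaging contracts without injecting any. The gap measures the share of the contraction that is done by averaging.

Our contributions are as follows.

1. For noise proportional to the Hessian, we characterize when the gap vanishes and determine it on every FedAvg instance within a factor of three (Theorem 2). Our main result gives its **exact range** for all $n,d,L,\tau$, together with an asymptotically optimal correction for general noise (Theorem 3).
2. We find the optimal constant comparing the two stationary covariances on each communication network (Theorem 4). We extend this to non-quadratic losses with state-dependent noise and different client minimizers (Theorem 5).
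3. In linear regression, we show that no choice of prior removes the gap. We also determine the communication frequency that closes it and the extra data needed to match centralized excess risk (Theorem 6).
4. As a complement, we prove that server averaging is the unique network in our class that minimizes the worst-case gap (Theorem 10).

## 2 RELATED WORKS

### 2.1 Federated Learning

On quadratic losses, FedAvg minimizes a reweighted objective (Pathak and Wainwright, 2020; Charles and Konečný, 2021). Wang (2026) finds the exact worst-case bias of this deterministic fixed point. With stochastic gradients, Mangold et al. (2025) expand the stationary bias and variance of FedAvg for small steps, and Versini et al. (2026) do so for decentralized SGD. To leading order in the step size, distributed and centralized stationary covariances coincide (Chen and Sayed, 2013). The gap studied here is invisible at that order, and our bounds hold for every local training time. Tang and Peng (2026) allow non-commuting Hessians and compute a different quantity, the long-run covariance of time averages.

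### 2.2 Studies that Compare Federated Learning with Centralized Learning

The closest work is Chen et al. (2026), and we know of no sharper analysis of their gap. Dobriban and Sheng (2021) and Wu et al. (2022) compare distributed and pooled least squares. Bermudez et al. (2026) recover centralized performance with Gibbs algorithms, which are different from parameter averaging.

### 2.3 Generalization Bounds for Stochastic Gradient Descent Algorithms

Mandt et al. (2017) model SGD as an Ornstein–Uhlenbeck process, and He et al. (2019) use its stationary law as a PAC-Bayesian posterior. Jastrzębski et al. (2017) study noise proportional to the Hessian, for which the centralized law is isotropic. Sefidgaran et al. (2024) and Kavian et al. (2026) give federated generalization bounds.

Two of our tools are classical. Lemma 8 is in the spirit of energy-conservation arguments for adaptive networks (Sayed, 2014). Theorem 6 uses the Gauss–Markov and matrix Kantorovich inequalities (Marshall and Olkin, 1990). Appendix A summarizes the comparison.

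## 3 PRELIMINARIES

### 3.1 Generalization Error

For a distribution $Q$ on parameters $\theta\in\mathbb R^d$, let $\mathcal R(Q)$ and $\hat{\mathcal R}(Q)$ be its expected and empirical risks. The generalization error is $\mathcal R(Q)-\hat{\mathcal R}(Q)$. The excess risk of a parameter is $\mathcal R(\theta)-\min\mathcal R$.

### 3.2 PAC-Bayesian Upper Bound for Generalization Error

**Lemma 1** (McAllester, 1999). *Fix a prior $P$ and a loss with values in $[0,1]$. With probability at least $1-\delta$ over $D$ i.i.d. samples, every $Q$ satisfies*
$$\mathcal R(Q)-\hat{\mathcal R}(Q)\le\sqrt{\mathcal G(Q)},\qquad \mathcal G(Q)=\frac{\mathrm{KL}(Q\|P)+\log(D/\delta)+2}{2D-1}.$$

Chen et al. (2026) take $P=\mathcal N(0,I)$ and define the gap as $\mathcal G_{Fed}-\mathcal G_{Cen}$. We study its multiple
$$\Delta=\mathrm{KL}(Q_{Fed}\|P)-\mathrm{KL}(Q_{Cen}\|P)=(2D-1)(\mathcal G_{Fed}-\mathcal G_{Cen}).\tag{1}$$
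Lemma 1 motivates this definition and is not used in the proofs.

## 4 THEORETICAL ANALYSIS

Notation is collected in Appendix B, and the proofs are in Appendix C.

### 4.1 Problem Setup

There are $n\ge2$ clients with $m$ samples each, and $D=nm$. Client $i$ has empirical loss $F_i$. In each round it takes $t$ steps with learning rate $\eta$ and batch size $b_F$, so its local training time is $\tau=\eta t$.

The models are then mixed by a symmetric stochastic matrix $W$ with eigenvalues
$$1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0.$$
FedAvg is the case $W=\mathbf 1\mathbf 1^\top/n$, where $\lambda_2=0$. A bar denotes an average over clients. As in Chen et al. (2026), we start from Gaussian gradient noise and locally quadratic losses.

**Assumption 1.** *Between communications, client $i$ follows*
$$d\theta_i=-\nabla F_i(\theta_i)\,ds+\sqrt{\eta/b_F}\;C_i^{1/2}\,d\mathcal B_i,$$
*where the $\mathcal B_i$ are independent Brownian motions. Centralized SGD follows the same equation with loss $\bar F$, noise covariance $\bar C$ and batch size $b_C$.*

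**Assumption 2.** *Each $C_i$ is constant and $\nabla F_i(\theta)=A_i(\theta-\theta^*)$, where $0\preceq A_i\preceq LI$ and $\bar A\succ0$.*

The Hessians may be singular, far apart and non-commuting. We describe the noise by numbers $\sigma>0$ and $\rho\ge1$ such that
$$\sigma^2A_i\preceq C_i\preceq\rho\,\sigma^2A_i\quad\text{for all }i.\tag{2}$$
Such numbers exist whenever the matrices are positive definite. The case $\rho=1$ corresponds to the information identity of a well-specified likelihood model, which permits arbitrary covariate shift between clients.

The posterior $Q_{Fed}$ is the stationary law of the average model at the end of a round, and $Q_{Cen}$ is the centralized stationary law. Their covariances are $\Sigma_{Fed}$ and $\Sigma_{Cen}$. Set
$$\beta=\frac{nb_F}{b_C},\qquad v=\frac{\eta\sigma^2}{2b_C},\qquad h=\tanh\frac{L\tau}{2},\qquad \psi(r)=\frac12\Big(\log r-v+\frac vr\Big).$$
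Thus $\beta=1$ means equally many samples per step, and $\beta=n$ means equal batch sizes. We assume throughout that $\rho v\le\frac12\min\{1,\beta\}$, which makes both posteriors narrower than the prior. Note that $\psi(1)=0$ and that $\psi(r)\to\frac12\log r$ as $v\to0$.

### 4.2 PAC-Bayesian Generalization Gap

We first identify the gap on an individual instance. Write $M_i=e^{-\tau A_i}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\rho=1$. On every network, $\Delta\ge d\psi(\beta)$, with equality if and only if $A_1=\dots=A_n$. For FedAvg,*
$$\frac{\mathcal H}{4}\le\Delta-d\psi(\beta)\le\mathcal H\log2,\qquad \mathcal H=\operatorname{tr}\Big[(I-\bar M^2)^{-1}\frac1n\sum_{i=1}^n(M_i-\bar M)^2\Big].\tag{3}$$

The gap is therefore the sum of a batch-size term and a nonnegative heterogeneity term.

### 4.3 Sharp Generalization Gap Bounds

**Theorem 3 (Main theorem).** *Consider FedAvg under Assumptions 1 and 2, and let*
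$$r_n=1+\frac{n-1}{n}\tanh\frac{L\tau}{2}.$$
*If $\rho=1$, the set of values of $\Delta$ over all admissible Hessians is exactly*
$$\big[\,d\,\psi(\beta),\ d\,\psi(\beta r_n)\,\big].\tag{4}$$
*For general $\rho$,*
$$d\psi(\beta)-\frac d2\log\rho\ \le\ \Delta\ \le\ d\psi(\beta r_n)+\frac d2\log\rho.\tag{5}$$
*For every $\rho$, both bounds in (5) are attained in the limit $v\to0$, then $L\tau\to\infty$, then $n\to\infty$. For $\beta=1$ and every $\rho>1$, some instances have $\Delta<0$.*

**Remark 1.** Theorem 3 settles the role of each training parameter.

- ***Batch size.*** For small $v$, the batch-size term contributes $d\log(nb_F/b_C)/(4D-2)$ to $\mathcal G_{Fed}-\mathcal G_{Cen}$. This is the logarithmic term in Theorem 4 of Chen et al. (2026), with the unknown exponent identified as $\gamma=2$. It disappears at $\beta=1$.
- ***Gap existence.*** Identical clients have zero gap at $\beta=1$, so the gap is not always positive. The step from Eq. (61) to Eq. (62) of that paper discards the nonpositive term $d\log(b_F/b_C)$ from a lower bound.
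- ***Number of clients.*** The worst-case heterogeneity term increases strictly with $n$. For $\rho=1$, it stays below $\frac d2\log2$, which is half a bit per parameter.
- ***Model size.*** Suppose $\rho=1$, each $A_i$ has rank at most $m$, and its nonzero eigenvalues are at least $\ell$. Then *every* such instance satisfies
$$\Delta-d\psi(\beta)\ge\frac{1-v/\beta}{2}\Big[d\log\Big(1+\tanh\frac{\ell\tau}2\Big)-m\log2\Big].\tag{6}$$
For small $v$, the worst case is thus nearly reached whenever $d\gg m$ and $\ell\tau\gg1$.
- ***Discrete steps.*** For discrete SGD with Gaussian noise and $\eta L<1$, inequality (5) still holds. One replaces $e^{-L\tau}$ by $(1-\eta L)^t$ and $\rho$ by $\rho/(1-\eta L/2)$ throughout.

Without a server, the half-bit limit fails. Define
$$\mu_j=1+\frac{1+\lambda_j}{1-\lambda_j}\tanh\frac{L\tau}{2},\qquad 2\le j\le n.$$

**Theorem 4.** *Let Assumptions 1 and 2 hold with $\rho=\beta=1$. Then*
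$$\mu_2^{-1}\Sigma_{Cen}\preceq\Sigma_{Fed}\preceq\Sigma_{Cen}.\tag{7}$$
*For each $W,L,\tau$ and $d\ge2$, both constants are optimal. Moreover, for $2\le k\le n$, the supremum over Hessians satisfies*
$$\Big\lfloor\frac dk\Big\rfloor\sum_{j=2}^k\psi(\mu_j)\ \le\ \sup\Delta\ \le\ d\,\psi(\mu_2).\tag{8}$$

Taking $k=2$ determines the worst case on every network within a factor of two when $d$ is even. On the lazy ring, $1-\lambda_j=\Theta(n^{-2})$ for each fixed $j\ge2$. Letting $k$ grow slowly gives $\sup\Delta=(1+o(1))\,d\log n$ as $n,d\to\infty$ with $L\tau$ fixed.

We next drop Assumption 2 in favor of the following.

**Assumption 3.** *For some $\ell>0$ and all $\theta$, we have $\ell I\preceq\nabla^2F_i(\theta)\preceq LI$. The functions $\nabla^2F_i$ and $C_i$ are Lipschitz, and (2) holds pointwise with $A_i=\nabla^2F_i(\theta)$. The client minimizers are arbitrary.*

The stationary laws are now non-Gaussian. As posteriors we take the Gaussians with the same means and covariances, in the manner of Maddox et al. (2019). Let $\Delta_{cov}$ be (1) with both posteriors centered at the prior mean, which is also the convention of Chen et al. (2026). Define
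$$\tilde\mu_j=1+\frac{1+\lambda_j}{1-\lambda_j}\cdot\frac{L\tau}{2}.$$

**Theorem 5.** *Let Assumptions 1 and 3 hold, and let the batch sizes tend to infinity with $\beta$ fixed. Then $\Delta_{cov}\to\frac d2\log\beta+\Delta_0$, where*
$$-\frac d2\log\rho\le\Delta_0\le\frac d2\log(\rho\,\tilde\mu_2).$$
*For $\rho=1$, every $W$ and $2\le k\le n$, the supremum over losses satisfies*
$$\sup\Delta_0\ge\frac12\Big\lfloor\frac{d-1}{k}\Big\rfloor\sum_{j=2}^k\log\tilde\mu_j.$$

For FedAvg with $\rho=1$, the worst case is therefore $(1-o(1))\frac d2\log(1+L\tau/2)$ as $n,d\to\infty$. Unlike its quadratic counterpart, it is unbounded in the local training time.

### 4.4 Strategies for Fully Closing the Gap

A gap between two bounds might be caused by a poor prior, and it need not reflect test performance. We examine both issues in a model with random training data.

Client $i$ has a fixed design $X_i\in\mathbb R^{m\times d}$ and independent labels $y_i\sim\mathcal N(X_i\theta^*,\sigma^2I)$. Its loss is $F_i(\theta)=|X_i\theta-y_i|^2/(2m)$, so the client minimizers differ. We use Assumption 1 with $\beta=1$ and $C_i=\sigma^2A_i$, where $A_i=X_i^\top X_i/m\preceq LI$ and $\bar A\succ0$. The risk is the average loss on fresh labels. Let
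$$\Delta^*=\inf_P\mathbb E\,\mathrm{KL}(Q_{Fed}\|P)-\inf_P\mathbb E\,\mathrm{KL}(Q_{Cen}\|P),$$
where the infima range over all priors that do not depend on the labels. Set
$$\kappa_j=L\tau\Big(\frac1{1-e^{-L\tau}}+\frac{\lambda_j}{1-\lambda_j}\Big),\qquad K_j=\frac{(1+\kappa_j)^2}{4\kappa_j}.$$

**Theorem 6.** *The following hold in this model. The lower bounds on suprema assume $m\ge d\ge2$.*

*(a) We have $0\le\Delta^*\le\frac d2\log(\mu_2K_2)$, and $\Delta^*=0$ if and only if all $A_i$ agree. The supremum over designs and $v$ is at least $\frac14\lfloor d/2\rfloor\log(\mu_2K_2)$. Hence, with absolute constants,*
$$\sup\Delta^*=\Theta\Big(d\log\Big(1+\frac{L\tau}{1-\lambda_2}\Big)\Big).\tag{9}$$

*(b) Let $\mathcal E$ be the expected excess risk of the federated posterior mean divided by that of the centralized one. Then $1\le\mathcal E\le K_2$, and for $2\le k\le n$,*
$$\sup\mathcal E\ge1+\frac1d\Big\lfloor\frac dk\Big\rfloor\sum_{j=2}^k(K_j-1).$$

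*(c) Both methods have expected generalization error $\sigma^2d/D$.*

**Remark 2.** In this model, federation raises the PAC-Bayesian complexity and the excess risk, while the expected train–test difference is unchanged. The possible remedies behave as follows.

- ***Changing the prior*** cannot close the gap when both methods use their best prior.
- ***Communicating more often*** can. By (9), the worst-case gap per parameter tends to zero if and only if $\eta tL/(1-\lambda_2)\to0$. No additional data is required.
- ***Adding data*** compensates for the excess risk. With the $A_i$ fixed, multiplying $m$ by $K_2$ always suffices. For FedAvg, no smaller factor works for all $n$ and $d$.

## 5 NUMERICAL ILLUSTRATION

We report no training experiments. The table evaluates the proved worst-case gap per parameter for FedAvg, in nats, with $\rho=\beta=1$ and $v\to0$.

| $L\tau$ | Quadratic, $n=2$ | Quadratic, $n=10$ | Quadratic, $n\to\infty$ | Non-quadratic, $n,d\to\infty$ |
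|---|---|---|---|---|
| 0.1 | 0.012 | 0.022 | 0.024 | 0.024 |
| 1 | 0.104 | 0.174 | 0.190 | 0.203 |
| 10 | 0.203 | 0.321 | 0.347 | 0.896 |

## 6 CONCLUSION

We determined the exact range of the PAC-Bayesian gap between FedAvg and centralized SGD when the noise is proportional to the Hessian. We extended the comparison to general noise, networks, non-quadratic losses and optimal priors. All results concern stationary training with Gaussian gradient noise, and Theorem 5 is a small-noise limit. On general networks the covariance constant is exact, but the worst total gap is determined only within the bounds (8). Its exact value remains open, as does the gap after finitely many rounds.

# Supplementary Materials

## A Comparison with Existing Works

| Paper | Quantity | Type of result |
|---|---|---|
| Chen and Sayed (2013); Mangold et al. (2025); Versini et al. (2026) | Stationary moments | Small-step expansions |
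| Tang and Peng (2026) | Long-run covariance | Identities and expansions |
| Wang (2026) | Deterministic bias | Exact worst case |
| Chen et al. (2026) | PAC-Bayesian gap | Approximation with an assumed exponent |
| This paper | PAC-Bayesian gap | Exact range and optimal covariance constants |

## B Notations and Definitions

Client vectors are stacked in $\mathbb R^n\otimes\mathbb R^d$, and $W$ also denotes $W\otimes I$.

| Symbol | Meaning |
|---|---|
| $A,\ M$ | Block-diagonal matrices with blocks $A_i$, $M_i$ |
| $G,\ G_i$ | $I-M$ and $I-M_i$ |
| $g$ | $1-e^{-L\tau}$, so that $h=g/(2-g)$ |
| $E$ | The isometry $u\mapsto n^{-1/2}\mathbf 1\otimes u$ |
| $\phi_j$ | Eigenvectors of $W$, with $\phi_1=\mathbf 1$ and $\phi_j^\top\phi_l=n\delta_{jl}$ |

## C Full Proofs for the PAC-Bayesian Analysis

We keep transposes on $M$ because it is not symmetric in the proof of Theorem 5. When $\mathcal T=WM^\top$ has norm below one, define
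$$Z=\sum_{k\ge0}(\mathcal T^k)^\top(I-MM^\top)\mathcal T^k,\qquad S=E^\top ZE.\tag{10}$$

**Lemma 7.** *Under Assumptions 1 and 2, $\|\mathcal T\|<1$, and*
$$vI\preceq\Sigma_{Cen}\preceq\rho vI,\qquad \frac v\beta S\preceq\Sigma_{Fed}\preceq\frac{\rho v}\beta S.$$

*Proof.* Both $W$ and $M$ are positive semidefinite contractions. So $|WMx|=|x|$ forces $Mx=x=Wx$. Then $x=Eu$ with $\bar Au=0$, and hence $x=0$.

With the origin at $\theta^*$, one round is $\Theta\mapsto W(M\Theta+\xi)$. The blocks of $\xi$ are independent centered Gaussians with covariances
$$\frac\eta{b_F}\int_0^\tau e^{-sA_i}C_ie^{-sA_i}\,ds.$$
By (2), this lies between $\frac{nv}{\beta}(I-M_i^2)$ and $\rho$ times that matrix. The average model is $n^{-1/2}E^\top\Theta$, and $W(M^\top W)^kE=\mathcal T^kE$. Summing over past rounds gives the second claim. The first follows from the same integral over $[0,\infty)$ with $\bar A,\bar C,b_C$. ∎

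**Lemma 8.** *Suppose that $\|\mathcal T\|<1$ and that, for some $c>0$ and all $x$,*
$$|x-M^\top x|^2\le c\,(|x|^2-|M^\top x|^2).\tag{11}$$
*Then $0\preceq Z\preceq I$ and $\big(1+c\frac{1+\lambda_2}{1-\lambda_2}\big)^{-1}I\preceq S\preceq I$.*

*Proof.* Given $x_0$, put $y_k=M^\top x_k$ and $x_{k+1}=Wy_k$. Since $x_k\to0$,
$$|x_0|^2=\underbrace{\sum_k(|x_k|^2-|y_k|^2)}_{J_{loc}}+\underbrace{\sum_k(|y_k|^2-|Wy_k|^2)}_{J_{mix}}.$$
All summands are nonnegative and $J_{loc}=x_0^\top Zx_0$. Thus $0\preceq Z\preceq I$.

Now take $x_0=Eu$ and put $z_k=x_k-y_k$. A superscript $j$ denotes the component in $\phi_j\otimes\mathbb R^d$. For $j\ge2$ we have $x_0^j=0$, so $y_k^j=-\sum_{l\le k}\lambda_j^{k-l}z_l^j$. Young's convolution inequality gives
$$\sum_k|y_k^j|^2\le(1-\lambda_j)^{-2}\sum_k|z_k^j|^2.$$
Therefore
$$J_{mix}=\sum_{j\ge2}(1-\lambda_j^2)\sum_k|y_k^j|^2\le\frac{1+\lambda_2}{1-\lambda_2}\sum_k|z_k|^2\le c\,\frac{1+\lambda_2}{1-\lambda_2}J_{loc}.$$
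Since $J_{loc}=u^\top Su$ and $J_{loc}+J_{mix}=|u|^2$, the claim follows. ∎

Under Assumption 2, $0\preceq G\preceq gI$. Hence $G^2\preceq h(2G-G^2)$, which is (11) with $c=h$.

### C.1 Proof of Theorem 2

Both posteriors are Gaussian with mean $\theta^*$. Hence
$$\Delta=\mathcal K(\Sigma_{Fed})-\mathcal K(\Sigma_{Cen}),\qquad \mathcal K(\Sigma)=\tfrac12(\operatorname{tr}\Sigma-d-\log\det\Sigma).$$
Let $s_j\in(0,1]$ be the eigenvalues of $S$. For $\rho=1$, Lemma 7 gives
$$\Delta=\sum_j\psi(\beta/s_j)=d\psi(\beta)+\frac12\sum_j\Big(-\log s_j-\frac v\beta(1-s_j)\Big).\tag{12}$$
On $[2v,\infty)$, the function $\psi$ is strictly increasing and concave. So $\Delta\ge d\psi(\beta)$, with equality exactly when $S=I$.

If $S=I$, then $J_{mix}=0$ for every $u$. Its first summand shows that the blocks $M_iu$ of $y_0$ are equal. Thus all $M_i$ agree, and so do all $A_i$. Conversely, equal Hessians keep the blocks of every $y_k$ equal, so $J_{mix}=0$.

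For FedAvg, $\mathcal T^kE=E\bar M^k$, and therefore
$$S=\sum_{k\ge0}\bar M^kB\bar M^k,\qquad B=I-\frac1n\sum_iM_i^2.\tag{13}$$
Subtracting this from $I=\sum_k\bar M^k(I-\bar M^2)\bar M^k$ gives $\operatorname{tr}(I-S)=\mathcal H$. Lemma 8 gives $s_j\in[\frac12,1]$, and on this interval $1-s\le-\log s\le2(1-s)\log2$. Since $v/\beta\le\frac12$, equation (12) yields (3). ∎

### C.2 Proof of Theorem 3

The main step is the inequality
$$\operatorname{tr}S^{-1}\le d\,r_n.\tag{14}$$
By Theorem 4, individual eigenvalues of $S^{-1}$ can exceed $r_n$, so it is essential to work with the trace.

*Step 1: reduction to one round.* Let $R=I-\bar M^2=2\bar G-\bar G^2$ and $N=\frac1n\sum_iG_i^2$. Then $B=2\bar G-N\succeq\bar G\succ0$. The matrix
$$\begin{pmatrix}B&R\\R&RB^{-1}R\end{pmatrix}$$
is positive semidefinite. Multiply it on both sides by $\operatorname{diag}(\bar M^k,\bar M^k)$ and sum over $k\ge0$. The upper-left block becomes $S$, and the off-diagonal blocks become $I$. Taking the Schur complement gives
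$$S^{-1}\preceq\sum_k\bar M^kRB^{-1}R\bar M^k,\qquad\text{so}\qquad \operatorname{tr}S^{-1}\le\operatorname{tr}(B^{-1}R).$$

*Step 2: the number of clients.* Put $Y=\bar G^{-1/2}N\bar G^{-1/2}$. Since $G_i^2\preceq gG_i$, we have $0\preceq Y\preceq gI$. Since $G_i\preceq n\bar G$, we have $G_i^{1/2}\bar G^{-1}G_i^{1/2}\preceq nI$. Consequently
$$\operatorname{tr}Y=\frac1n\sum_i\operatorname{tr}(G_i\bar G^{-1}G_i)\le n\operatorname{tr}\bar G.$$
Next, $\operatorname{tr}(B^{-1}R)=\operatorname{tr}[(2I-Y)^{-1}(2I-\bar G)]$, and
$$(2-g)(2I-Y)^{-1}=I-(gI-Y)(2I-Y)^{-1}\preceq I-\tfrac12(gI-Y).$$
Using $2I-\bar G\succeq I$ and then $n\ge2$, we obtain
$$\begin{aligned}(2-g)\operatorname{tr}(B^{-1}R)&\le2d-\operatorname{tr}\bar G-\tfrac12\operatorname{tr}(gI-Y)\\&\le2d-\tfrac1n\operatorname{tr}Y-\tfrac1n\operatorname{tr}(gI-Y)=d\,(2-g/n).\end{aligned}$$
Since $(2-g/n)/(2-g)=r_n$, this proves (14).

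*Step 3: the exact range.* By (12), (14) and Jensen's inequality, $\Delta\le d\psi(\beta r_n)$. For $A_1=LI$ and $A_2=\dots=A_n=0$, formula (13) gives $S=r_n^{-1}I$, so this bound is attained. Equal Hessians attain the lower endpoint. The admissible Hessians form a convex set on which $\Delta$ is continuous, so every intermediate value occurs.

*Step 4: general noise.* On $0\prec\Sigma\preceq I$, the function $\mathcal K$ decreases in the semidefinite order. Also $\mathcal K(\rho\Sigma)\ge\mathcal K(\Sigma)-\frac d2\log\rho$. By Lemma 7, $\Delta$ therefore differs from $\mathcal K(vS/\beta)-\mathcal K(vI)$ by at most $\frac d2\log\rho$. This proves (5).

For sharpness, take $A_1=LI$, $A_2=\dots=A_k=\sqrt{L/\tau}\,I$, and all other Hessians zero. Let $C_i=\rho_i\sigma^2A_i$ with $\rho_i\in[1,\rho]$. All matrices are scalar, and as $L\tau\to\infty$,
$$\frac{\beta\Sigma_{Fed}}{\Sigma_{Cen}}=\frac{\frac1n\sum_i\rho_i(1-M_i^2)}{1-\bar M^2}\cdot\frac{\sum_iA_i}{\sum_i\rho_iA_i}\longrightarrow\frac{\rho_1+\dots+\rho_k}{k\,(2-k/n)\,\rho_1}.$$

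- With $k=n$, $\rho_1=1$ and all other $\rho_i=\rho$, this limit exceeds one for $\rho>1$, and it tends to $\rho$ as $n\to\infty$.
- With $k=\lceil\sqrt n\rceil$, $\rho_1=\rho$ and all other $\rho_i=1$, it tends to $1/(2\rho)$.

The corresponding small-noise limits of $\Delta$ are $\frac d2\log(\beta/\rho)$ and $\frac d2\log(2\beta\rho)$, which match (5). The first family also gives $\Delta<0$ at $\beta=1$. ∎

*Proof of the last two items of Remark 1.* Put $g_\ell=1-e^{-\ell\tau}$. Then $N\succeq g_\ell\bar G$, so (13) gives $S\preceq(2-g_\ell)(2I-\bar G)^{-1}$. Moreover $\operatorname{tr}\bar G\le m$, and $\log(2-x)\ge(1-x)\log2$ on $[0,1]$. Hence
$$-\log\det S\ge d\log\frac2{2-g_\ell}-m\log2.$$
Inserting $1-s\le-\log s$ into (12) proves (6).

For discrete steps, take $M_i=(I-\eta A_i)^t$. When $C_i=\sigma^2A_i$, a geometric sum gives the round noise covariance $\frac{nv}\beta(I-M_i^2)(I-\eta A_i/2)^{-1}$ and the centralized covariance $v(I-\eta\bar A/2)^{-1}$. Both are monotone in the noise covariances, so Lemma 7 holds with $\rho/(1-\eta L/2)$. The rest of the proof of (5) uses only $0\preceq G_i\preceq gI$ and $\bar G\succ0$. ∎

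### C.3 Proof of Theorem 4

Lemmas 7 and 8 and equation (12) give (7) and the upper bound in (8). For the lower bounds, we give each client one stiff direction and tilt it slightly along eigenvectors of the network. We allow the tilt to vary in time for later use.

Work in dimension $k\le n$. Fix smooth functions $f_2,\dots,f_k$ on $[0,\tau]$, and define
$$w_i(s)=e_1+\epsilon\sum_{l=2}^k\phi_l(i)f_l(s)e_l,\qquad H_i(s)=(1-c_0\epsilon^2)L\,w_iw_i^\top+\epsilon^3I.\tag{15}$$
For a large fixed $c_0$ and all small $\epsilon>0$, we have $0\prec H_i(s)\prec LI$. Let $M_i^\top$ be the time-$\tau$ flow of $\dot x=-H_i(s)x$.

**Lemma 9.** *Fix $j\in\{2,\dots,k\}$. Let $p$ solve $\dot p=-L(p+f_j)$ with $p(0)=\lambda_jp(\tau)$, and put $q=p+f_j$. If $\int_0^\tau f_jq\ne0$, then*
$$\lim_{\epsilon\to0}S_{jj}=\frac{\int_0^\tau q^2}{\int_0^\tau f_jq}.$$

*Proof.* Define
$$\zeta_i(s)=L\phi_j(i)\sum_{l=2}^k\phi_l(i)e_l\int_0^sf_lq.$$
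By orthogonality, the client average of $\zeta_i(\tau)$ is $\alpha e_j$, where $\alpha=L\int_0^\tau f_jq$. We can therefore solve
$$(I-W)\xi=\alpha\,\mathbf 1\otimes e_j-W\zeta(\tau)$$
with every $\xi_i\perp e_1$. Set
$$\tilde x_i(s)=e_j+\epsilon\phi_j(i)p(s)e_1+\epsilon^2(\xi_i-\zeta_i(s)).$$
Then $w_i^\top\tilde x_i=\epsilon\phi_j(i)q+O(\epsilon^3)$, so $\dot{\tilde x}_i=-H_i\tilde x_i+O(\epsilon^3)$. The flow is contractive. Thus the exact solution $x(s)$ started at $x=\tilde x(0)$ stays within $O(\epsilon^3)$ of $\tilde x(s)$.

The boundary condition on $p$ and the choice of $\xi$ give
$$\mathcal Tx=x-\epsilon^2\alpha\,\mathbf 1\otimes e_j+O(\epsilon^3).$$
Evaluate the identity $Z-\mathcal T^\top Z\mathcal T=I-MM^\top$ as a quadratic form at $x$. The telescoping argument in Lemma 8 gives $\|Z\|\le1$. Since $x=\mathbf 1\otimes e_j+O(\epsilon)$, the left side equals $2\epsilon^2\alpha nS_{jj}+O(\epsilon^3)$. The right side equals
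$$2\sum_i\int_0^\tau x_i(s)^\top H_i(s)x_i(s)\,ds=2\epsilon^2nL\int_0^\tau q^2+O(\epsilon^3).$$
Dividing by $2\epsilon^2\alpha n$ completes the proof. ∎

Take every $f_l=1$ and $A_i=H_i$. Then $q(s)=q(0)e^{-Ls}$ with $q(0)=(1-\lambda_j)/(1-\lambda_j+\lambda_jg)$, and Lemma 9 gives
$$S_{jj}\to\frac{(1-\lambda_j)(2-g)}{2(1-\lambda_j+\lambda_jg)}=\frac1{\mu_j}.$$
The case $j=2$ shows that $\mu_2$ is optimal in (7). Equal Hessians show that the other constant is optimal.

The function $s\mapsto\psi(1/s)$ is convex and nonnegative on $(0,1]$. Hence $\Delta\ge\sum_{j=2}^k\psi(1/S_{jj})$. In dimension $d$, take $\lfloor d/k\rfloor$ orthogonal copies of this construction, and give all clients curvature $L$ on the remaining coordinates. This proves (8). ∎

### C.4 Proof of Theorem 5

*Step 1: linearization.* Put $\varepsilon=\eta/b_F$, and let $c$ denote constants independent of $\varepsilon$ and of time. The maps $C_i^{1/2}$ are bounded and Lipschitz. For small $\varepsilon$, Itô's formula shows that two solutions driven by the same noise satisfy
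$$\tfrac d{ds}\mathbb E|\Theta-\Theta'|^2\le-\ell\,\mathbb E|\Theta-\Theta'|^2$$
between communications. Mixing is nonexpansive. A round is thus a contraction in the 2-Wasserstein distance, and it has a unique stationary law with finite second moment. For $\varepsilon=0$, there is a unique $\tau$-periodic trajectory $\Theta^0$.

Start at $\Theta^0(0)$ and put $Y=(\Theta-\Theta^0)/\sqrt\varepsilon$. Strong convexity and bounded noise give $\frac d{ds}\mathbb E|Y|^4\le-\ell\,\mathbb E|Y|^4+c$. Hence $\mathbb E|Y|^4\le c$ at all times.

Let $Y^0$ solve the linear equation with Hessians $A_i(s)=\nabla^2F_i(\theta_i^0(s))$ and noise covariances $C_i(\theta_i^0(s))$, using the same initial value, Brownian motions and mixing. The process $Y$ satisfies this equation up to a drift error of size $c\sqrt\varepsilon|Y|^2$ and a diffusion error of size $c\sqrt\varepsilon|Y|$. Therefore
$$\tfrac d{ds}\mathbb E|Y-Y^0|^2\le-\ell\,\mathbb E|Y-Y^0|^2+c\varepsilon.$$
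The stationary covariances of $Y$ and $Y^0$ thus differ by $O(\sqrt\varepsilon)$.

*Step 2: the bounds.* Let $\Phi_i(s)$ be the linear flow from time $s$ to time $\tau$, and let $M_i=\Phi_i(0)$. Since $\frac d{ds}(\Phi_i\Phi_i^\top)=2\Phi_iA_i\Phi_i^\top$,
$$2\int_0^\tau\Phi_iA_i\Phi_i^\top ds=I-M_iM_i^\top.$$
As in Lemma 7, $\beta\Sigma_{Fed}/v$ converges to a matrix between $S$ and $\rho S$. Applying the same argument to one client with loss $\bar F$ shows that $\Sigma_{Cen}/v$ converges to a matrix between $I$ and $\rho I$.

The matrix $M_i^\top$ is the flow of $\dot x=-H_i(s)x$ with $H_i(s)=A_i(\tau-s)$. By Cauchy–Schwarz,
$$|x(0)-x(\tau)|^2\le\tau\int_0^\tau|H_ix|^2\le L\tau\int_0^\tau x^\top H_ix=\frac{L\tau}2\big(|x(0)|^2-|x(\tau)|^2\big).$$
Lemma 8 now gives $\tilde\mu_2^{-1}I\preceq S\preceq I$. The trace terms in $\Delta_{cov}$ vanish as $v\to0$, and the log-determinants give the stated bounds.

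*Step 3: extremal Hessians.* In (15), take $f_j(s)=\frac1L+s+\frac{\tau\lambda_j}{1-\lambda_j}$. Then $p(s)=-s-\frac{\tau\lambda_j}{1-\lambda_j}$ and $q=1/L$, so Lemma 9 gives $S_{jj}\to1/\tilde\mu_j$.

Take $\lfloor(d-1)/k\rfloor$ copies, and pad with curvature $L/2$ to obtain matrices $H_i(s)$ of size $d-1$. Hadamard's inequality $\det S\le\prod_jS_{jj}$ gives the claimed lower bound. It remains to realize these Hessians by losses, for each fixed $\epsilon$.

*Step 4: realization.* Write $\theta=(\vartheta,z)$. The scalar $z$ will serve as a clock, with local loss $\frac L4(z-z_i^*)^2$. Choose $u\in\mathbb R^n$ with zero sum and no zero entry, and solve
$$(I-W)z^*=(I-e^{-L\tau/2}W)u.$$
Then $z_i(s)=z_i^*-e^{-Ls/2}u_i$ satisfies $Wz(\tau)=z(0)$ and has a nonvanishing derivative. So there is a smooth symmetric matrix function $\tilde A_i$ with $\tilde A_i(z_i(s))=H_i(\tau-s)$. We may take it constant outside a compact set, with spectrum in a compact subinterval of $(0,L)$.

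Let $\chi(\vartheta)\in[0,1]$ be a fixed smooth cutoff applied to $\log|\vartheta|/\log r$, equal to one for $|\vartheta|\le r^2$ and zero for $|\vartheta|\ge r$. Then
$$|\vartheta||\nabla\chi|+|\vartheta|^2\|\nabla^2\chi\|=O(1/\log(1/r)).$$
Define
$$F_i(\vartheta,z)=\frac L4(z-z_i^*)^2+\frac L4|\vartheta|^2+\frac{\chi(\vartheta)}2\,\vartheta^\top\Big(\tilde A_i(z)-\frac L2I\Big)\vartheta.$$
As $r\to0$, its Hessian equals $\operatorname{diag}\big(\chi\tilde A_i+(1-\chi)\frac L2I,\frac L2\big)+o(1)$ uniformly. For a small fixed $r$, its third derivatives are bounded, so Assumption 3 holds with $C_i=\sigma^2\nabla^2F_i$. The periodic trajectory is $(0,z_i(s))$, and the Hessian along it is $\operatorname{diag}(H_i(\tau-s),L/2)$, as required. ∎

### C.5 Proof of Theorem 6

The posterior covariances do not depend on the labels and equal $vS$ and $vI$. Client $i$ has a minimizer $\theta^*+\delta_i$ with $\delta_i\sim\mathcal N(0,\sigma^2A_i^+/m)$, where $^+$ denotes the pseudoinverse.

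With the origin at $\theta^*$, the mean evolves by $\Theta\mapsto W(M\Theta+G\delta)$. The federated posterior mean is therefore $\theta^*+n^{-1/2}Y^\top G\delta$, where $Y=(I-WM)^{-1}E$. Its covariance over the labels is $\sigma^2V/D$, where
$$V=Y^\top GA^+GY.$$
The centralized mean is the least-squares estimator, with covariance $\sigma^2\bar A^{-1}/D$.

*Step 1: a weighted least-squares representation.* Factor $G=\Gamma^\top\Gamma$ with $\Gamma$ block diagonal. Put
$$\Lambda=W(I-W)^+,\qquad U=\Gamma E,\qquad\Omega=(I+\Gamma\Lambda\Gamma^\top)^{-1}.$$
Project $(I-W)Y+WGY=E$ onto the range of $E$ and onto its complement. This gives $E^\top GY=I$ and $Y=EE^\top Y-\Lambda GY$. The second identity implies $\Gamma Y=\Omega UE^\top Y$, and the first then gives $\Gamma Y=\Omega U(U^\top\Omega U)^{-1}$.

Let $\omega(s)=-\tau s/\log(1-s)$, with $\omega(0)=\tau$. On $[0,g]$, it decreases from $\tau$ to $g/L$. With $\Xi=\omega(\Gamma\Gamma^\top)$, we have $GA^+G=\Gamma^\top\Xi\Gamma$ and $A=\Gamma^\top\Xi^{-1}\Gamma$. Hence
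$$V=(U^\top\Omega U)^{-1}U^\top\Omega\Xi\Omega U(U^\top\Omega U)^{-1},\qquad\bar A=U^\top\Xi^{-1}U.\tag{16}$$

*Step 2: the comparison.* Put $\Psi=\tau^{-1}\Xi^{1/2}\Omega\Xi^{1/2}$. Since $\|\Xi^{-1/2}\Gamma\|^2=\|A\|\le L$,
$$I\preceq\Psi^{-1}=\tau\big(\Xi^{-1}+\Xi^{-1/2}\Gamma\Lambda\Gamma^\top\Xi^{-1/2}\big)\preceq\kappa_2I.$$
The matrix $O=\Xi^{-1/2}U\bar A^{-1/2}$ is an isometry. With $B=O^\top\Psi O$, equation (16) reads $\bar A^{1/2}V\bar A^{1/2}=B^{-1}O^\top\Psi^2OB^{-1}$. Moreover,
$$B^2\preceq O^\top\Psi^2O\preceq(1+\kappa_2^{-1})B-\kappa_2^{-1}I\preceq K_2B^2.$$
These inequalities follow respectively from $OO^\top\preceq I$, from $(I-\Psi)(\Psi-\kappa_2^{-1}I)\succeq0$, and by completing a square. Thus
$$\bar A^{-1}\preceq V\preceq K_2\bar A^{-1}.\tag{17}$$

*Step 3: sharpness.* Work in dimension $k$. Let $a_j=L\tau/\kappa_j$, take $w_i$ from (15) with all $f_l=1$, and put
$$\Gamma_i=c_\epsilon\Big(\sqrt g\,e_1w_i^\top+\epsilon\sum_{j=2}^k\sqrt{a_j}\,e_je_j^\top\Big).$$
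Choose $c_\epsilon\to1$ so that every $\|\Gamma_i\|^2\le g$. Then $A_i=-\tau^{-1}\log(I-\Gamma_i^\top\Gamma_i)$ is admissible.

Rescaling the columns of $U$ in (16) leaves the eigenvalues of $\bar AV$ unchanged. Divide columns $2,\dots,k$ by $\epsilon$. As $\epsilon\to0$, the columns converge to
$$\sqrt{g/n}\;\mathbf 1\otimes e_1\qquad\text{and}\qquad n^{-1/2}\big(\sqrt g\,\phi_j\otimes e_1+\sqrt{a_j}\,\mathbf 1\otimes e_j\big).$$
The vectors $\mathbf 1\otimes e_1$, $\phi_j\otimes e_1$ and $\mathbf 1\otimes e_j$ are orthogonal joint eigenvectors of the limits of $(\Omega,\Xi)$. Their eigenvalue pairs are $(1,g/L)$, $(a_j/g,g/L)$ and $(1,\tau)$. All the $k\times k$ products in (16) therefore become diagonal. The eigenvalues of $\bar AV$ tend to $1$ and to
$$\frac{(L+a_j/\tau)(a_j^2/L+a_j\tau)}{(2a_j)^2}=K_j,\qquad j=2,\dots,k.$$
Since $\mathcal E=\operatorname{tr}(\bar AV)/d$, inequality (17) and orthogonal copies of this construction prove (b). All these Hessians arise from designs when $m\ge d$.

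*Step 4: optimal priors.* The identity
$$\mathbb E\,\mathrm{KL}(Q\|P)=\mathbb E\,\mathrm{KL}(Q\|\mathbb EQ)+\mathrm{KL}(\mathbb EQ\|P)$$
shows that the best prior is $\mathbb EQ$ (see Catoni, 2007). All these laws are Gaussian. With $c=\sigma^2/(Dv)$,
$$\Delta^*=\tfrac12\log\det(I+cV^{1/2}S^{-1}V^{1/2})-\tfrac12\log\det(I+c\bar A^{-1}).$$
The bounds in (a) follow from (17) and $I\preceq S^{-1}\preceq\mu_2I$. Equality $\Delta^*=0$ forces $S=I$, and hence equal Hessians. Conversely, equal Hessians give $S=I$ and $V=\bar A^{-1}$.

As $v\to0$, $\Delta^*\to\frac12\log\det(\bar AV)-\frac12\log\det S$, a sum of two nonnegative terms. The constructions of Step 3 and Appendix C.3 with $k=2$ give
$$\sup\Delta^*\ge\tfrac12\lfloor d/2\rfloor\log\max\{\mu_2,K_2\}\ge\tfrac14\lfloor d/2\rfloor\log(\mu_2K_2).$$

For (9), let $x=L\tau/(1-\lambda_2)$. Then $\mu_2\le1+x$ and $K_2\le\kappa_2\le1+x$. If $L\tau\le1$, then $\mu_2\ge1+x\tanh\frac12$. If $L\tau>1$, then $\mu_2\ge1+\tanh\frac12$ and $K_2\ge\max\{1,x/4\}$. So $\log(\mu_2K_2)=\Theta(\log(1+x))$.

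*Step 5: generalization error.* Stack the designs as $X$ and the label noise as $\xi$. Either posterior mean has the form $\theta^*+\Upsilon\xi$. Adding $Xu$ to the labels translates the dynamics by $u$, so $\Upsilon X=I$. The expected generalization error is therefore $D^{-1}\mathbb E[\xi^\top X\Upsilon\xi]=\sigma^2d/D$. ∎

## D Complementary Study: Centralized and Decentralized FL

Chen et al. (2026) justify their focus on server averaging by comparing stability upper bounds. The next theorem proves its optimality directly for the worst-case PAC-Bayesian gap. It also shows that assuming commuting Hessians changes the answer.

**Theorem 10.** *Let Assumptions 1 and 2 hold with $\rho=\beta=1$.*

*(a) If $W\ne\mathbf 1\mathbf 1^\top/n$, then $\sup\Delta>d\psi(r_n)$.*

*(b) If the $A_i$ commute, then $\Delta\le d\psi(n)$ on every network.*

On a large ring, commuting Hessians thus reach asymptotically at most half of the worst case in Theorem 4.

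*Proof.* Both parts reduce to $d=1$, by taking scalar matrices in (a) and a common eigenbasis in (b). Use the sequences from Lemma 8 with $x_0=\mathbf 1$, so that $J_{loc}=nS$.

(a) Choose $i$ with $We_i\ne\mathbf 1/n$. Give client $i$ curvature $L$ and all others curvature zero, so that $M=I-ge_ie_i^\top$. Define
$$p_k=\frac1n\mathbf 1^\top(x_k-x_{k+1})=\frac gn\,x_k(i).$$
Then $S=\frac{n(2-g)}g\sum_kp_k^2$.

Let $N=W^{1/2}MW^{1/2}$, so that $\mathbf 1^\top x_k=\mathbf 1^\top N^k\mathbf 1$. Let $\nu,\nu'\in(0,1]$ be independent draws from the spectral measure of $I-N$ at $\mathbf 1/\sqrt n$. Then $p_k=\mathbb E[\nu(1-\nu)^k]$ and $\mathbb E\nu=g/n$. Summing a geometric series and applying Jensen's inequality in each variable gives
$$\sum_kp_k^2=\mathbb E\,\frac{\nu\nu'}{\nu+\nu'-\nu\nu'}\le\frac{g/n}{2-g/n}.$$
Here the function is concave in each variable, and it is strictly concave in $\nu$ when $\nu'=g/n$. Equality would make $\nu$ constant. In that case $(I-N)\mathbf 1=gW^{1/2}e_i$ would be proportional to $\mathbf 1$, contradicting the choice of $i$. Thus $S<1/r_n$.

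(b) All entries of $x_k$ and $y_k$ are nonnegative, and $y_k\le x_k$ entrywise. Since $W$ is stochastic, $\min_ix_{k+1}(i)\ge\min_iy_k(i)$. Evaluating at an index that minimizes $y_k$ gives
$$\min_ix_k(i)^2-\min_ix_{k+1}(i)^2\le|x_k|^2-|y_k|^2.$$
Summing over $k$ yields $1\le nS$, and (12) completes the proof. ∎
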